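\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Heavy-Tailed Mixed $p$-Spin Spherical Model:\\
A Short Proof of the Free Energy Formula and the Gibbs Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of T.~Kim's theorems on the spherical mixed $p$-spin model with couplings of tail exponent $\alpha<2$ and an exponentially decaying mixture. To leading order, the free energy is that of the best single monomial. If this monomial has degree $p$ and exceeds its threshold, the Gibbs measure splits into $2^{p-1}$ states of asymptotically equal weight, and ultrametricity fails exactly when $p\ge4$. If all couplings are below their thresholds, we find the leading term of $\log Z_n$; in the absence of two-spin terms, this extends Kim's formula from $\alpha<1$ to all $\alpha<2$. The proof combines one moment inequality with Laplace's method. All error terms are polynomially small. For the Gibbs measure and the subthreshold expansion, the exceptional probability tends to zero, and it is polynomially small if the mixture is finite or the tail is mildly regular. An example shows that this rate can otherwise fail for the expansion.
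\end{abstract}

\tableofcontents

\section{Introduction}

The Sherrington--Kirkpatrick model \cite{SK} and its spherical version \cite{KTJ} are the basic mean-field models of a spin glass. With Gaussian couplings, the spherical free energy converges to a constant given by a Parisi-type formula \cite{Tal}, and for generic mixtures the overlaps are ultrametric \cite{Pan}.

\medskip
\noindent\textbf{Heavy tails.}
Kim \cite{Kim25} found that both features can be lost when the couplings have tail exponent $\alpha<2$. Each degree $p$ has a threshold $H_p^*$. Either all couplings stay below their thresholds and the overlap vanishes, or one monomial controls the system. The proof in \cite{Kim25} locates the dominant terms of a multivariate Taylor series for the largest couplings. It then removes four classes of smaller couplings by separate arguments, which use random matrix theory, graph coloring and concentration of measure.

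\medskip
\noindent\textbf{A shorter route.}
Our proof rests on two observations.
\begin{itemize}
\item Since $\alpha<2$, the small couplings have small $\ell^2$ norm. By hypercontractivity, this alone makes their total energy a small subexponential variable on the sphere. One deterministic inequality thus replaces all four arguments.
\item The large couplings involve few coordinates, whose joint density is explicit. One pointwise inequality and Laplace's method then replace the Taylor series.
\end{itemize}

\medskip
\noindent\textbf{Context and related works.}
Kim and Lee \cite{KL} treated the two-spin model through a contour integral and the spectrum of the coupling matrix. A later paper of Kim \cite{Kim26} covers finite mixtures with tail exponents up to $2p$, building on the universality theorem of Sawhney and Sellke \cite{SS}. Its theorems give the free energy and ground state energy to leading order, and do not include the finer statements considered here.

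Several ingredients below come from these papers. From \cite{Kim25} we take the reduction to non-intersecting monomials, the two-sided use of H\"older's inequality, and the three replicas that violate ultrametricity. The AM--GM and Cauchy--Schwarz bounds appear there in the computation of the ground state energy; disjointness of the largest couplings is also used in \cite{SS}. The variational form \eqref{eq:f} of the one-monomial free energy, and the slicing of the sphere along the large couplings, appear in \cite{Kim26}. The moment inequality is a routine consequence of Nelson's theorem \cite{Nel,Jan}; see \cite{Duo,BCG} for closely related bounds on the sphere. Our contribution is to show that these tools suffice. The only estimates we quote are Nelson's inequality and Potter's bound, both stated in Section~\ref{sec:model}.

\subsection{Main result}

We keep the hypotheses of \cite{Kim25}, where the decay of the mixture is imposed in the proof of Proposition~4.6. Probability and expectation over the disorder are written $\bP$ and $\bE$, while $\E$ is the uniform average over the sphere.

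\begin{defn}[Disorder and mixture]\label{def:dis}
Let $H$ be a real random variable with
\[
T(v):=\bP(|H|>v)=L(v)v^{-\alpha},\qquad 0<\alpha<2,
\]
where $L$ is slowly varying and, for every $\eta>0$, $L(v)e^{v^\eta}$ is eventually nondecreasing. The mixture $(\alpha(p))_{p\ge2}$ is a nonzero real sequence that decays at least exponentially. We call the model \emph{regular} if only finitely many $\alpha(p)$ are nonzero, or if $v^CL(v)$ is eventually nondecreasing for some $C$.
\end{defn}

For example, the model is regular for every mixture if $L(v)=c(\log v)^b$ for large $v$, with $b\in\R$.

\begin{defn}[Hamiltonian]
Fix $\beta>0$. Take independent copies $H'_I$ of $H$, indexed by the sets $I\subset[n]=\{1,\dots,n\}$ with $2\le|I|<n$.\footnote{We leave out the one monomial of degree $n$, because $b_{n,n}$ may vanish. If $b_{n,n}>0$, this term is uniformly smaller than $e^{-n}$ with high probability, and including it changes nothing.} Put
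\[
b_{n,p}=\inf\Big\{v:T(v)<\tbinom np^{-1}\Big\},\qquad
J_I=\frac{\beta\alpha(|I|)H'_I}{b_{n,|I|}},\qquad
P(x)=\sum_IJ_Ix_I,\qquad x_I=\prod_{i\in I}x_i .
\]
On the sphere $|\sigma|^2=n$, the Hamiltonian is defined by $\beta H_n(\sigma)=nP(x)$, where $x=\sigma/\sqrt n$. Let $Z_n=\E e^{\beta H_n}$ and $F_n=\frac1n\log Z_n$. The Gibbs measure $G_n$ has density $e^{\beta H_n}/Z_n$, and $\langle\cdot\rangle$ is the average over independent samples $\sigma^1,\sigma^2,\dots$ from it. Their overlaps are $R_{i,j}=\sigma^i\cdot\sigma^j/n$.
\end{defn}

\begin{defn}[Thresholds and regimes]
Let $\ell(q)=-\frac12\log(1-q)$ and
\begin{equation}\label{eq:f}
f_p(h)=\max_{0\le q<1}\big\{|h|(q/p)^{p/2}-\ell(q)\big\},\qquad
H_p^*=\max\{h:f_p(h)=0\}.
\end{equation}
The subthreshold event is $\cF_1=\{|J_I|<H^*_{|I|}\text{ for all }I\}$.

For $\alpha(p)\ne0$ and $|h|>H_p^*$, the condition $\cF(h,p)$ says that the coupling maximizing $f_{|I|}(J_I)$ has degree $p$ and value $h$. By exchangeability we take its index set to be $[p]$. Thus, given $\cF(h,p)$, we have $J_{[p]}=h$, and the other couplings have their original law conditioned on $f_{|I|}(J_I)<f_p(h)$ for all $I\neq[p]$.
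\end{defn}

\emph{With high probability} means with probability at least $1-n^{-c}$, for some $c>0$ and all large $n$. Implied constants are deterministic. They may depend on $\beta$, the mixture, the law of $H$ and, given $\cF(h,p)$, on $h$ and $p$. All results assume Definition~\ref{def:dis}, and
\[
\epsilon=(2-\alpha)/2000 .
\]

\begin{thm}[Free energy]\label{thm:free}
\leavevmode
\begin{enumerate}
\item[(i)] With high probability,
\[
F_n=\max_If_{|I|}(J_I)+O(n^{-\epsilon}).
\]
This also holds with high probability given $\cF(h,p)$, where it reads $F_n=f_p(h)+O(n^{-\epsilon})$, and given $\cF_1$, where it reads $F_n=O(n^{-\epsilon})$.
\item[(ii)] Let $d$ be the least degree with $\alpha(d)\neq0$. Given $\cF_1$, the following holds with probability tending to one, and with high probability if the model is regular:
\begin{align*}
\log Z_n&=-\frac12\sum_{|I|=2}\log(1-J_I^2)+O(n^{-\epsilon})&&\text{if }d=2,\\
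n^{d-2}\log Z_n&=\frac12\sum_{|I|=d}J_I^2+O(n^{-\epsilon})
\quad\text{and}\quad\log Z_n=O(n^{-\epsilon})&&\text{if }d\ge3.
\end{align*}
\end{enumerate}
\end{thm}

For $|h|>H_p^*$, the maximizer $q_*$ in \eqref{eq:f} is unique (Lemma~\ref{lem:one}). Set
\[
t=q_*/p,\qquad M_+=\{\xi\in\{\pm1\}^p:h\xi_1\cdots\xi_p>0\}.
\]

\begin{thm}[Gibbs measure]\label{thm:gibbs}
The following hold with conditional probability tending to one, and with high probability if the model is regular. Given $\cF_1$, we have $\langle R_{1,2}^2\rangle=O(n^{-\epsilon})$. Given $\cF(h,p)$, the vector $u=(\sigma_1,\dots,\sigma_p)/\sqrt n$ satisfies
\[
G_n(\operatorname{sgn}u=\xi)=2^{1-p}+O(n^{-\epsilon}),\qquad
\big\langle|u-\sqrt t\,\xi|^2\ \big|\ \operatorname{sgn}u=\xi\big\rangle=O(n^{-\epsilon})
\]
for each $\xi\in M_+$, and $\big\langle(\frac1n\sum_{i>p}\sigma_i^1\sigma_i^2)^2\big\rangle=O(n^{-\epsilon})$.
\end{thm}

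\begin{cor}[Ultrametricity]\label{cor:ultra}
Let $\Delta=\min(R_{1,2},R_{2,3})-R_{1,3}$. Given $\cF_1$, or given $\cF(h,p)$ with $p\le3$, we have $G_n^{\otimes3}(\Delta>\eta)\to0$ in probability for every $\eta>0$. Given $\cF(h,p)$ with $p\ge4$, we have $G_n^{\otimes3}(\Delta>3t)\ge4^{1-p}-o(1)$ with probability tending to one.
\end{cor}

\begin{cor}[Ground state and random limit]\label{cor:gse}
With high probability,
\[
\frac1n\max_\sigma\beta H_n(\sigma)=\max_I|J_I|\,|I|^{-|I|/2}+O(n^{-\epsilon}).
\]
Moreover, $F_n$ converges in law to $\max_pf_p(\beta\alpha(p)X_p)$, where the $X_p$ are independent and $\bP(X_p\le v)=e^{-v^{-\alpha}}$ for $v>0$.
\end{cor}

\begin{rem}[Comparison with \cite{Kim25}]
Theorems~\ref{thm:free} and~\ref{thm:gibbs} correspond to Theorems~1.4 and~1.5 of \cite{Kim25}, with $h=\beta\alpha(p)H$ in the notation used there. There are two differences of substance. First, the expansion for $d\ge3$ is stated there only for $\alpha<1$. Second, Theorem~\ref{thm:free}(ii) is stated there with high probability even for models that are not regular. For such models we prove only that the probability tends to one. The polynomial rate is false in that generality, as Appendix~\ref{app} shows.

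We have also corrected some normalizations. The threshold applies to $h$. The formula for $t$ involves $\lambda_p(h)$, as in \cite[Proposition~3.8]{Kim25}, rather than $\lambda_p(2h)$. The vector $u$ carries a factor $n^{-1/2}$, and $\beta$ appears on both sides of the ground state formula.
\end{rem}

\subsection{Sketch of proof}

Write $P=A+Q$, where $A$ collects the couplings larger than $n^{-1/20}$ in absolute value. First-moment bounds show that the monomials of $A$ are disjoint and that the coefficients of $Q$ are small in $\ell^2$. Hence $Q$ is uniformly small, and Laplace's method for $A$ gives the free energy. Below the thresholds, the Laplace integral is asymptotically Gaussian, and adding the small subexponential variable $nQ$ hardly changes it. Above a threshold, we fix the $p$ dominant coordinates. The remaining system is then below its thresholds, so the same estimate applies and shows that all states have asymptotically equal weight.

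\subsection{Organization of the paper}

Section~\ref{sec:model} contains the tail estimate, the moment inequality and the calculus of one monomial. Section~\ref{sec:nim} treats sums of disjoint monomials, and Section~\ref{sec:ext} proves the results stated above. Appendix~\ref{app} gives the counterexample; no other proof depends on it.

\section{Basic estimates and single monomial analysis}\label{sec:model}

From now on $n$ is large, and
\[
a=1+\alpha/2\in(\alpha,2),\qquad \gamma=n^{-\epsilon}.
\]
Note that $n^{a-2}=\gamma^{1000}$ and $\epsilon<1/1000$.

\begin{lem}[Tails]\label{lem:tail}
There is $\rho<1$ such that, for all $k$ and all $v>0$,
\[
\nu_k(v):=\sum_{|I|=k}\bP(|J_I|>v)\le\sum_{|I|=k}\bE\min(1,J_I^2/v^2)\le C\rho^k(v^{-a}+v^{-\alpha/2}).
\]
\end{lem}

\begin{proof}
Potter's bound \cite[Theorem~1.5.6]{BGT} gives $C$ and $v_0$ such that $T(vb)\le C(v^{-a}+v^{-\alpha/2})T(b)$ whenever $b\ge v_0$ and $vb\ge v_0$. After increasing $C$, this also holds when $vb<v_0$, since then $T(vb)\le1=O(T(v_0))$. Take $b=b_{n,k}$, which tends to infinity uniformly in $2\le k<n$ and satisfies $\binom nkT(b)\le1$. The exponential decay of $\alpha(k)$ gives the stated bound for $\nu_k(v)$. The middle sum equals $\int_0^12s\,\nu_k(sv)\,ds$, and obeys the same bound because $a<2$.
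\end{proof}

For a multilinear polynomial $Q=\sum_Ic_Ix_I$, let $\|Q\|=(\sum_Ic_I^2)^{1/2}$. For a function $V$ on the unit sphere of $\R^n$, let $\|V\|_r=(\E|V|^r)^{1/r}$.

\begin{lem}[Moments]\label{lem:mom}
A multilinear polynomial $Q$ satisfies $|Q|\le2\|Q\|$ on the unit ball. If all its monomials have degree at least $d\ge1$, then
\[
\|Q\|_r\le2(2r/n)^{d/2}\|Q\|\qquad\text{for all }r\ge2.
\]
In particular, $d=2$ gives $\|nQ\|_r\le4r\|Q\|$.
\end{lem}

\begin{proof}
The first claim follows from Cauchy--Schwarz and $\sum_Ix_I^2=\prod_i(1+x_i^2)\le e$. It implies the second when $r\ge n/2$.

Let $r<n/2$, let $Q_k$ be the part of $Q$ of degree $k$, and let $g$ be a standard Gaussian vector. Nelson's inequality \cite[Theorem~5.10]{Jan}, for a homogeneous multilinear polynomial, states that $\|Q_k(g)\|_{L^r}\le(r-1)^{k/2}\|Q_k\|$. Now $g/|g|$ is uniform and independent of $|g|$, and $\||g|^k\|_{L^r}\ge n^{k/2}$ by Jensen's inequality. Hence $\|Q_k\|_r\le(r/n)^{k/2}\|Q_k\|$. Summing over $k\ge d$ with Cauchy--Schwarz gives $\|Q\|_r\le\sqrt2\,(r/n)^{d/2}\|Q\|$.
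\end{proof}

For $f\ge0$, define the threshold at level $f$ by
\begin{equation}\label{eq:level}
H_k^*(f)=\inf_{0<q<1}\frac{f+\ell(q)}{(q/k)^{k/2}},\qquad\text{so that}\qquad
f_k(h)\le f\iff|h|\le H_k^*(f).
\end{equation}
Then $H_k^*(f)\ge H_k^*(0)=H_k^*\ge1$, because $\ell(q)\ge q/2$. Also $H_2^*=1$.

\begin{lem}[One monomial]\label{lem:one}
Let $|h|>H_p^*$. The maximizer $q_*=pt$ in \eqref{eq:f} is unique, and
\begin{equation}\label{eq:crit}
\mu:=\frac1{1-q_*}=|h|\,t^{p/2-1}\le|h|.
\end{equation}
There is $c=c(h,p)>0$ such that, for all $u$ in the open unit ball of $\R^p$,
\[
\Phi_h(u):=hu_1\cdots u_p-\ell(|u|^2)\le f_p(h)-c\operatorname{dist}(u,\sqrt t\,M_+)^2.
\]
\end{lem}

\begin{proof}
The $q$-derivative in \eqref{eq:f} has the sign of $|h|(q/p)^{p/2-1}(1-q)-1$. This expression increases up to $q=1-2/p$ and then decreases to $-1$. It is positive somewhere, since $f_p(h)>0$. So $q_*$ is its largest zero, which gives \eqref{eq:crit} and $\mu>p/2$.

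By AM--GM, $\Phi_h$ has maximum $f_p(h)$, attained exactly on $\sqrt t\,M_+$. After changing signs, we may take $h>0$ and consider the maximizer $\sqrt t\,\mathbf 1$. The Hessian there is $-2\mu\,\mathrm{Id}+(\mu-2t\mu^2)\mathbf 1\mathbf 1^{\mathsf T}$. Its eigenvalues $-2\mu$ and $\mu(p-2\mu)$ are negative. Since $\Phi_h\to-\infty$ as $|u|\to1$, compactness finishes the proof.
\end{proof}

With $2\lambda=t/(1-pt)$, equation \eqref{eq:crit} becomes $h^2(2\lambda)^{p-2}=(1+2p\lambda)^p$, and $f_p(h)=2\lambda-\frac12\log(1+2p\lambda)$. Thus $\lambda$, $f_p$ and $H_p^*$ agree with $\lambda_p(h)$, $f_p$ and $H_p^*$ of \cite[Definition~2.8]{Kim25}, as noted in \cite[Lemma~3.2]{Kim26}.

\section{Energy landscape of non-intersecting monomials}\label{sec:nim}

This section is deterministic. Let $A=\sum_IJ_Ix_I$ be a sum over pairwise disjoint sets of size at least two. Let $y\in\R^m$ list the coordinates in these sets, and assume
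\begin{equation}\label{eq:size}
m=O(n^{1/10}),\qquad\|A\|=O(1/\gamma).
\end{equation}
Put $n'=n-m-2$. When $x$ is uniform on the unit sphere, $y$ has density
\begin{equation}\label{eq:dens}
c_{n,m}(1-|y|^2)^{n'/2},\qquad
c_{n,m}=\frac{\Gamma(n/2)}{\pi^{m/2}\Gamma((n-m)/2)}=\Big(\frac n{2\pi}\Big)^{m/2}e^{O(m^2/n)},
\end{equation}
on the unit ball. Accordingly, define
\[
\Phi(y)=A(y)-\ell(|y|^2),\qquad f_A=\max_If_{|I|}(J_I),\qquad q_I=\sum_{i\in I}y_i^2,
\]
with $f_A=0$ if the sum is empty.

\subsection{Free energy and concentration}

\begin{lem}\label{lem:point}
Let $f\ge0$, and suppose that $|J_I|\le\theta_IH^*_{|I|}(f)$ with $\theta_I\le1$ for every $I$. Then
\[
\Phi(y)\le f-\frac12\sum_I(1-\theta_I)q_I\qquad\text{for }|y|<1.
\]
\end{lem}

\begin{proof}
We may assume $q:=|y|^2=\sum_Iq_I>0$. For $k=|I|\ge2$, AM--GM and \eqref{eq:level} give
\begin{equation}\label{eq:amgm}
|J_Iy_I|\le|J_I|(q_I/k)^{k/2}\le\frac{q_I}q\,|J_I|(q/k)^{k/2}\le\theta_I\,\frac{q_I}q\,(f+\ell(q)).
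\end{equation}
Sum over $I$ and use $(f+\ell(q))/q\ge1/2$.
\end{proof}

\begin{lem}\label{lem:lap}
For every Borel subset $B$ of the open unit ball,
\[
\log\E\big[e^{nA}\mathbf 1_{y\in B}\big]\le n'\sup_B\Phi+O(n^{1/8}).
\]
Moreover, $\log\E e^{nA}=n'f_A+O(n^{1/8})=nf_A+O(n^{1/8})$.
\end{lem}

\begin{proof}
The product of $e^{nA}$ and the density \eqref{eq:dens} is $c_{n,m}e^{n'\Phi+(m+2)A}=e^{n'\Phi+O(n^{1/8})}$. Balls of radius $1$ or $1/n$ in $\R^m$ have volume $e^{O(m\log n)}$. This proves the first claim. Lemma~\ref{lem:point} with $\theta_I=1$ gives $\Phi\le f_A$, and hence the upper bound in the second.

The value $f_A$ is attained at a point $y_*$. If $f_A=0$, take $y_*=0$; otherwise take a maximizer for the best monomial, with all other coordinates zero. By \eqref{eq:crit}, $(1-|y_*|^2)^{-1}=O(1/\gamma)$. Also $|\nabla A|\le\|A\|$ on the unit ball, because $|\nabla y_I|\le1$ and the sets are disjoint. So $n'\Phi\ge n'f_A-O(1/\gamma)$ within distance $1/n$ of $y_*$, which gives the lower bound. Finally, $f_A\le\|A\|$ allows us to replace $n'$ by $n$.
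\end{proof}

\subsection{Below the thresholds}

Write $\Lambda(A)=-\frac12\sum_{|I|=2}\log(1-J_I^2)$.

\begin{prop}\label{prop:sub}
Fix $c,C>0$. Suppose that $(1+c\gamma)|J_I|\le H^*_{|I|}$ for every monomial of $A$. Let $V$ be a function on the sphere with $\|V\|_r\le C\gamma^{10}r$ for all $r\ge2$. Then
\[
\log\E e^{nA+V}=\Lambda(A)+O(\gamma^7).
\]
\end{prop}

\begin{proof}
First let $V=0$, and put $B=\{|y|^2\le n^{-3/4}\}$. Lemma~\ref{lem:point} with $f=0$ gives $\Phi\le-c'\gamma|y|^2$ for some $c'>0$. By Lemma~\ref{lem:lap}, the complement of $B$ contributes at most $e^{-n^{1/5}}$ to $\E e^{nA}$.

On $B$, the density \eqref{eq:dens} is $1+O(n^{-1/2})$ times the density $\varphi$ of $N(0,\mathrm{Id}/n)$. If $A_2$ is the quadratic part of $A$, then on $B$
\[
n|A-A_2|\le n\|A\|\sum_Iq_I^{3/2}\le n\|A\|\,|y|^3=O(n^{-1/8}/\gamma).
\]
Computing one $2\times2$ determinant for each pair $I$ shows that $e^{nA_2}\varphi$ is $e^{\Lambda(A)}$ times a centered Gaussian density. Under this Gaussian law, each coordinate has variance $1/n$ or $1/(n(1-J_I^2))=O(1/(\gamma n))$. By Markov's inequality, $B$ has probability $1-O(mn^{-1/4}/\gamma)$. Since $\Lambda(A)\ge0$, we obtain
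\begin{equation}\label{eq:V0}
\log\E e^{nA}=\Lambda(A)+O(\gamma^{10}).
\end{equation}

For general $V$, let $\eta=4eC\gamma^{10}$. Expanding the exponential and using $r!\ge(r/e)^r$ gives $\E e^{|V|/\eta}\le\sum_{r\ge0}2^{-r}=2$. H\"older's inequality, applied twice, yields
\[
(1+\eta)\log\E e^{nA/(1+\eta)}-\eta\log2\ \le\ \log\E e^{nA+V}\ \le\ (1-\eta)\log\E e^{nA/(1-\eta)}+\eta\log2 .
\]
For $s=1+O(\eta)$, the polynomial $sA$ satisfies the hypothesis with $c/2$, so \eqref{eq:V0} applies to it. In this range, $\Lambda(sA)$ and its $s$-derivative are $O(\|A\|^2/\gamma)=O(\gamma^{-3})$. Both bounds therefore equal $\Lambda(A)+O(\gamma^7)$.
\end{proof}

\section{Extension to the heavy-tailed model}\label{sec:ext}

\subsection{Reduction to non-intersecting monomials}

Let $\tau=n^{-1/20}$, and call $I$ \emph{large} if $|J_I|>\tau$. Write $P=A+Q$, where $A$ is the sum over the large sets.

\begin{lem}\label{lem:good}
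The following hold with high probability, whether unconditionally, given $\cF_1$, or given $\cF(h,p)$.
\begin{enumerate}
\item[(a)] The large sets are disjoint, have size at most $1/\gamma$, and cover $m=O(n^{1/10})$ coordinates.
\item[(b)] $\|P\|=O(1/\gamma)$ and $\|Q\|\le\gamma^{10}$.
\end{enumerate}
Given $\cF(h,p)$, we also have with high probability
\begin{enumerate}
\item[(c)] $\displaystyle\sum_{I\cap[p]\ne\emptyset,\ I\ne[p]}J_I^2\le\gamma^{20}/n$\quad and\quad $\displaystyle\sum_{I\subsetneq[p]}J_I^2\le\gamma^{20}/n^2$.
\end{enumerate}
Put $f=0$ given $\cF_1$, and $f=f_p(h)$ given $\cF(h,p)$. With conditional probability tending to one, and with high probability if the model is regular,
\begin{enumerate}
\item[(d)] $(1+\gamma)|J_I|\le H^*_{|I|}(f)$ for all $I$, except for $I=[p]$ in the case of $\cF(h,p)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first work unconditionally, using Lemma~\ref{lem:tail} throughout. At most a fraction $kl/n$ of the $l$-sets meet a given $k$-set. So the expected number of intersecting pairs of large sets is at most $\sum_{k,l}\frac{kl}n\nu_k(\tau)\nu_l(\tau)=O(n^{-4/5})$. The expected number of large sets of size above $1/\gamma$ is $O(\rho^{1/\gamma}\tau^{-a})$. Moreover,
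\[
\bE m=O(\tau^{-a})=O(\gamma^{50}n^{1/10}),\qquad
\bE\|Q\|^2\le\tau^2\sum_I\bE\min(1,J_I^2/\tau^2)=O(\gamma^{50}).
\]
Markov's inequality gives (a) and the bound on $\|Q\|$. For any fixed family $\mathcal I$, it also gives
\[
\bP\Big(\sum_{I\in\mathcal I}J_I^2>v^2\Big)\le\sum_{I\in\mathcal I}\bE\min(1,J_I^2/v^2).
\]
Hence $\bP(\|P\|>1/\gamma)=O(\gamma^{\alpha/2})$. The two families in (c) contain fractions at most $pk/n$ and $(p/n)^2$ of the $k$-sets. So (c) fails with probability $O(\gamma^{-20}n^{a/2-1})=O(\gamma^{480})$.

Next we condition. Since $H_k^*\ge1$, the probabilities $\bP(|J_I|\ge H^*_{|I|})$ are $O(1/n)$ and have bounded sum. By independence, $\bP(\cF_1)$ is bounded below. The event imposed on $(J_I)_{I\ne[p]}$ by $\cF(h,p)$ contains $\cF_1$. Thus either conditioning multiplies failure probabilities by at most a constant. Setting $J_{[p]}=h$ preserves (a) and (b), because by (c) no other large set meets $[p]$.

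For (d), the conditioning already gives $|J_I|\le H^*_{|I|}(f)$. For $\alpha(k)\ne0$, put
\[
v_k=\frac{b_{n,k}H_k^*(f)}{(1+\gamma)\beta|\alpha(k)|},\qquad
\omega_k=1-\frac{T((1+\gamma)v_k)}{T(v_k)}\in[0,1].
\]
Then (d) fails with probability at most $C\sum_k\nu_k(1/2)\,\omega_k\le C'\sum_k\rho^k\omega_k$, and $v_k\to\infty$ uniformly in $k$. For each $\eta\in(0,1)$, the monotonicity of $L(v)e^{v^\eta}$ gives $\omega_k\le\gamma(2+v_k^\eta)$ for large $n$. For fixed $k$, $v_k$ is bounded by a power of $n$, so a small $\eta$ gives $\omega_k=O_k(\gamma^{1/2})$. The sum therefore tends to zero by dominated convergence, and is $O(\gamma^{1/2})$ for a finite mixture. If $v^CL(v)$ is eventually nondecreasing, then $\omega_k=O(\gamma)$ uniformly in $k$.
\end{proof}

The proofs of the two theorems are now deterministic. Note that (a) and (b) imply \eqref{eq:size}, and that $|Q|\le2\gamma^{10}$ on the sphere by Lemma~\ref{lem:mom}.

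\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
(i) Assume (a) and (b). Lemma~\ref{lem:lap} gives $F_n=f_A+O(\gamma^{10})$. A set that is not large has $f_{|I|}(J_I)=0$, so $f_A$ equals the maximum over all $I$.

(ii) Assume also (d). By Lemma~\ref{lem:mom}, Proposition~\ref{prop:sub} applies with $V=nQ$. Since $\Lambda(P)-\Lambda(A)=O(\|Q\|^2)$, we get $\log Z_n=\Lambda(P)+O(\gamma^7)$. This settles $d=2$, and shows that $\log Z_n=O(\gamma^7)$ for $d\ge3$.

Now let $d\ge3$, $X=nP$ and $s=1+\gamma/3$. The proposition also applies to $sA$ and $snQ$, with $c=1/3$, so $\|e^X\|_s=O(1)$. Let $r=1+3/\gamma$ be the exponent conjugate to $s$. Taylor's formula, H\"older's inequality and Lemma~\ref{lem:mom} give
\[
\Big|Z_n-1-\E X-\tfrac12\E X^2\Big|\le\E\big[|X|^3(1+e^X)\big]\le C\|X\|_{3r}^3
\le C'\Big(\frac n\gamma\,(\gamma n)^{-d/2}\Big)^3 .
\]
After multiplication by $n^{d-2}$, the right side is $C'\gamma^{-3}n(\gamma^3n)^{-d/2}=O(\gamma^{-8}n^{-1/2})$.

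By sign symmetry, $\E X=0$ and distinct monomials are orthogonal. Also $\E x_I^2=\prod_{j=0}^{|I|-1}(n+2j)^{-1}$. Hence $n^{d-2}\E X^2=\sum_{|I|=d}J_I^2+O(\|P\|^2/n)$, and so
\[
n^{d-2}(Z_n-1)=\frac12\sum_{|I|=d}J_I^2+O(\gamma^{-8}n^{-1/2}).
\]
The right side is $O(\gamma^{-2})$, so replacing $Z_n-1$ by $\log Z_n$ adds an error $O(\gamma^{-4}/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Assume the conclusions of Lemma~\ref{lem:good}; then $f=f_A$. Split the coordinates as $x=(y,w)$, where $y$ lists those in large sets. Given $\cF(h,p)$, write $y=(u,y')$; given $\cF_1$, put $y'=y$. Call an event \emph{negligible} if its Gibbs probability is $O(e^{-n\gamma^{10}})$.

\smallskip
\emph{Step 1: localization.}
Let $G_A$ be the Gibbs measure of $nA$. Then $G_n\le e^{4n\gamma^{10}}G_A$, so by Lemma~\ref{lem:lap} the event $\{\Phi(y)<f-6\gamma^{10}\}$ is negligible. Lemma~\ref{lem:point} and (d) give $\Phi(y)\le f-\gamma|y'|^2/4$. Hence $|y'|^2=O(\gamma^9)$ outside this event.

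Under $G_A$, the direction of $w$ is uniform. Lemma~\ref{lem:mom} in dimension $n-m$, with $d=1$ and $r=n\gamma^9$, and Markov's inequality give
\[
G_A^{\otimes2}(|w^1\cdot w^2|>\gamma^4)\le(C\gamma^{1/2})^{r}\le e^{-n\gamma^9}.
\]
This event is therefore negligible for $G_n^{\otimes2}$. Together with the bound on $y'$, this proves both overlap estimates.

From now on we work given $\cF(h,p)$. Since $\Phi(y)\le\Phi_h(u)+\|A\|\,|y'|^2$, we have $\Phi_h(u)\ge f-O(\gamma^8)$ outside a negligible event. By Lemma~\ref{lem:one}, $u$ then lies in one of the balls
\[
U_\xi=\{u:|u-\sqrt t\,\xi|\le\gamma^3\},\qquad\xi\in M_+ .
\]
As $\operatorname{sgn}u=\xi$ on $U_\xi$, it remains to show that these balls have the same Gibbs mass up to a factor $1+O(\gamma^7)$.

\smallskip
\emph{Step 2: the remaining system is below its thresholds.}
Fix $u\in U_\xi$. Write $x=(u,sz)$, where $s=\sqrt{1-|u|^2}$ and $z$ lies on the unit sphere of $\R^{n-p}$. Then
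\[
nP(x)=nhu_1\cdots u_p+(n-p)A_s(z)+V_u(z),
\]
where
\[
A_s(z)=\frac n{n-p}\sum_{I\text{ large},\ I\neq[p]}J_Is^{|I|}z_I,\qquad V_u(z)=nQ(u,sz).
\]
We check the hypotheses of Proposition~\ref{prop:sub} in dimension $n-p$.

Let $s_*=\sqrt{1-q_*}$, let $I\ne[p]$ be a large set of size $k$, and let $0<q<1$. By (d), Lemma~\ref{lem:point} applies to $hy_{[p]}+(1+\gamma)J_Iy_I$. Evaluate it at the point equal to $\sqrt t\,\xi$ on $[p]$ and to $\pm s_*\sqrt{q/k}$ on $I$, with signs chosen so that $J_Iy_I>0$. Since $\ell(q_*+s_*^2q)=\ell(q_*)+\ell(q)$, we get
\[
f+(1+\gamma)|J_I|s_*^k(q/k)^{k/2}-\ell(q)\le f .
\]
As $q$ is arbitrary, $(1+\gamma)|J_I|s_*^k\le H_k^*$. Now $s/s_*=1+O(\gamma^3)$ and $k\le1/\gamma$, so $(s/s_*)^k=1+O(\gamma^2)$. Thus $A_s$ satisfies the hypothesis with $c=1/2$.

Write $Q=\sum_Ic_Ix_I$. The coefficient of $z_K$ in $Q(u,sz)$ is $s^{|K|}\sum_{S\subset[p]}c_{S\cup K}u_S$. Its square is at most $4\sum_Sc_{S\cup K}^2$, by the first claim of Lemma~\ref{lem:mom}. If $|K|\le1$, only nonempty $S$ contribute. By (c) and (b), the parts of $Q(u,sz)$ of degree $0$, $1$ and at least $2$ in $z$ therefore have coefficient norms at most
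\[
2\gamma^{10}/n,\qquad2\gamma^{10}/\sqrt n,\qquad2\gamma^{10},
\]
respectively. Lemma~\ref{lem:mom} gives $\|V_u\|_r=O(\gamma^{10}(1+\sqrt r+r))$, as required.

\smallskip
\emph{Step 3: symmetry.}
By Proposition~\ref{prop:sub}, the density of $u$ under $G_n$ is proportional, on $\bigcup_\xi U_\xi$, to
\[
(1-|u|^2)^{(n-p-2)/2}\exp\big(nhu_1\cdots u_p+\Lambda(A_s)+O(\gamma^7)\big).
\]
Apart from the error term, this is unchanged when an even number of coordinates of $u$ change sign. Such changes permute the balls $U_\xi$ transitively, and $|M_+|=2^{p-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ultra}]
Given $\cF_1$, all overlaps tend to zero. Given $\cF(h,p)$, Theorem~\ref{thm:gibbs} shows that the sign patterns $\xi^i$ of the replicas are asymptotically uniform on $M_+$. With Gibbs probability $1-o(1)$, we have $R_{i,j}=t(p-2D_{i,j})+o(1)$, where $D_{i,j}$ is the Hamming distance between $\xi^i$ and $\xi^j$. For $p\le3$, distinct points of $M_+$ are at distance $2$, so this distance is an ultrametric. For $p\ge4$, let $\xi^2$ and $\xi^3$ differ from $\xi^1$ exactly on $\{1,2\}$ and $\{1,2,3,4\}$, respectively. This has probability $4^{1-p}+o(1)$ and gives $\Delta=4t+o(1)$.
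\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gse}]
The first two inequalities in \eqref{eq:amgm} give $A\le\max_{I\text{ large}}|J_I|\,|I|^{-|I|/2}$ on the sphere. Equality holds at a point spread evenly over the best set, with suitable signs. The polynomial $Q$ and each of its coefficients are $O(\gamma^{10})$, which proves the first claim.

For fixed $p$, regular variation gives $\binom npT(vb_{n,p})\to v^{-\alpha}$. Hence the independent variables $\max_{|I|=p}|H'_I|/b_{n,p}$ converge in law to the $X_p$. Some degree above $K$ exceeds its threshold with probability $O(\rho^K)$, uniformly in $n$ and in the limit. Since each $f_p$ is continuous, Theorem~\ref{thm:free}(i) gives the second claim.
\end{proof}

\appendix
\section{The exceptional probability without regularity}\label{app}

\begin{prop}
Let $0<\alpha<2$, $\beta=1$, $\alpha(2)=0$ and $\alpha(k)=2^{-k}$ for $k\ge3$. There is a law of $H$ satisfying Definition~\ref{def:dis} such that, for infinitely many $n$,
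\[
\bP\big(\log Z_n\ge1/\log n\ \big|\ \cF_1\big)\ge1/\log n .
\]
In particular, the conclusion of Theorem~\ref{thm:free}(ii) does not hold with high probability.
\end{prop}

\begin{proof}
Start from a positive variable with tail $v^{-\alpha}$, $v\ge1$. For a rapidly increasing sequence $(n_k)_{k\ge3}$, put $v_k=2^kH_k^*\binom{n_k}k^{1/\alpha}$. Remove the mass of $(v_k,(1+1/k)v_k)$ and spread it uniformly over $((1-1/n_k)v_k,v_k)$. If the sequence grows fast enough, the modified windows are disjoint and $b_{n_k,k}=\binom{n_k}k^{1/\alpha}$.

The new $L$ is continuous and tends to $1$. On the $k$th window $(\log L)'(v)\ge-Cn_k/v$, and between windows $L=1$. Since $n_k=v_k^{o(1)}$ as $k\to\infty$, each function $L(v)e^{v^\eta}$ is eventually increasing. So Definition~\ref{def:dis} holds.

Let $n=n_k$. Below, $c_k$ and $C_k$ denote positive constants that do not depend on the chosen sequence. Each $k$-set satisfies
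\begin{equation}\label{eq:near}
(1-1/n)H_k^*<J_I<H_k^*
\end{equation}
with probability at least $c_k/\binom nk$. Conditioning on $\cF_1$ preserves independence and only increases this probability. So, given $\cF_1$, some $k$-set $I$ satisfies \eqref{eq:near} with probability at least $c_k$.

Average $P$ over the sign changes that flip an even number of coordinates in this $I$. Only $J_Ix_I$ survives, so Jensen's inequality gives $Z_n\ge\E e^{nJ_Ix_I}=\E\cosh(nJ_Ix_I)$.

As $k\ge3$, the infimum defining $H_k^*(0)$ in \eqref{eq:level} is attained in $(0,1)$. Hence $\Phi_{H_k^*}$ attains its maximum $0$ at a point $u_*\in\R^k$ with positive coordinates. Within distance $n^{-1/2}$ of $u_*$, we have $n\Phi_{J_I}\ge-C_k$ and, for large $n$, $\cosh(nJ_Ix_I)-1\ge\frac14e^{nJ_Ix_I}$. Integrating over this ball against \eqref{eq:dens} with $m=k$ gives $Z_n\ge1+c_k$. It remains to take $n_k$ so large that $1/\log n_k\le\log(1+c_k)\le c_k$.
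\end{proof}

\begin{thebibliography}{99}

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BCG} S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze, \emph{Second order concentration on the sphere}, arXiv:1502.04178 (2015).

\bibitem{Duo} J.~Duoandikoetxea, \emph{Reverse H\"older inequalities for spherical harmonics}, Proc. Amer. Math. Soc. \textbf{101} (1987), 487--491.

\bibitem{Jan} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Kim25} T.~Kim, \emph{Heavy-tailed mixed $p$-spin spherical model: breakdown of ultrametricity and failure of the Parisi formula}, arXiv:2506.23987 (2025).

\bibitem{Kim26} T.~Kim, \emph{A sharp universality dichotomy for the free energy of spherical spin glasses}, arXiv:2601.08599 (2026).

\bibitem{KL} T.~Kim and J.~O. Lee, \emph{Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model with heavy-tailed interaction}, arXiv:2402.14295 (2024).

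\bibitem{KTJ} J.~M. Kosterlitz, D.~J. Thouless and R.~C. Jones, \emph{Spherical model of a spin-glass}, Phys. Rev. Lett. \textbf{36} (1976), 1217--1220.

\bibitem{Nel} E.~Nelson, \emph{The free Markoff field}, J. Funct. Anal. \textbf{12} (1973), 211--227.

\bibitem{Pan} D.~Panchenko, \emph{The Parisi ultrametricity conjecture}, Ann. of Math. \textbf{177} (2013), 383--393.

\bibitem{SS} M.~Sawhney and M.~Sellke, \emph{Free energy universality of spherical spin glasses}, arXiv:2408.13701 (2024).

\bibitem{SK} D.~Sherrington and S.~Kirkpatrick, \emph{Solvable model of a spin-glass}, Phys. Rev. Lett. \textbf{35} (1975), 1792--1796.

\bibitem{Tal} M.~Talagrand, \emph{Free energy of the spherical mean field model}, Probab. Theory Related Fields \textbf{134} (2006), 339--382.

\end{thebibliography}

\end{document}
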